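# A Fundamental Theorem for Credal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC dimension decides which binary classes are learnable when nothing is known about the data distribution. Metric entropy decides it when the distribution is known exactly. For the intermediate case, in which the distribution is known to lie in a given set, a criterion has been sought since the work of Benedek and Itai in 1991. We give one for every class and every set of distributions: learning is possible if and only if a scale-sensitive shattering dimension is finite at all scales. Credal versions of the VC dimension and of the Rademacher complexity then determine the realizable sample complexity up to factors of two, and the minimax excess risk up to one logarithm. We also characterize the problems that remain learnable under distribution shift, and show that for credal sets induced by random sets this robustness is automatic.

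## 1 Introduction

In binary classification, a learner sees examples $(x,h(x))$, where $x$ is drawn from an unknown distribution $P$ and $h$ is an unknown member of a class $\mathcal H$. It must predict the label of a fresh point. Two extreme states of knowledge about $P$ are well understood. If $P$ is arbitrary, learnability is equivalent to finite VC dimension [5, 25]. If $P$ is known, it is equivalent to total boundedness of $\mathcal H$ in $L^1(P)$ [2].

Credal Learning Theory, proposed by Caprio, Sultana, Elia and Cuzzolin [6], concerns the states in between. Past data supply a *credal set*, a convex set of distributions assumed to contain the true one. For infinite classes, the bounds of [6] rest on a worst-case Rademacher complexity over that set. Such bounds give sufficient conditions only. For example, take the indicators of finite subsets of $[0,1]$ and the atomless distributions. The Rademacher complexity is maximal at every sample size, yet a constant classifier has zero risk.

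The underlying question is older: **for which sets of distributions $\mathcal P$ and classes $\mathcal H$ is learning possible, and at what rate?** Benedek and Itai [2] conjectured that uniformly bounded metric entropy is the criterion. Dudley, Kulkarni, Richardson and Zeitouni [8] refuted the conjecture, and the question has been raised repeatedly since [16, 17, 18].

Our answer modifies the notion of shattering. Classically, a sample is shattered if every labeling of it is *possible*. We ask instead that every labeling be *equally plausible* when the pair $(P,h)$ is drawn at random before the sample is generated. This discounts hypotheses tailored to the sample. It also accounts for whatever the instances reveal about $P$.

**Contributions.** The following results hold for arbitrary $\mathcal P$ and $\mathcal H$ on an arbitrary measurable space.

1. Learnability is equivalent to finiteness, at every scale, of an integer-valued shattering dimension. For unrestricted $\mathcal P$ this dimension is the VC dimension.
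2. A credal VC dimension determines the realizable sample complexity up to a factor of two in sample size and in accuracy.
3. A credal Rademacher complexity determines the minimax excess risk up to one logarithm. A realizable rate $d/n$ always implies an agnostic rate $O(\sqrt{d/n})$.
4. A simpler form of the shattering dimension characterizes learnability under all bounded reweightings of $\mathcal P$. For random-set models it characterizes learnability itself.

**Paper outline.** Section 2 reviews earlier work. Section 3 defines the complexity measures, Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2 Related Work

Uniform convergence under a given distribution is characterized by the size of the shattered subsets of a random sample [23, 25], or by the probability that a random tuple is shattered [24]. Our criteria are the counterparts of these for learnability, which is a weaker property.

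For learnability itself, Kulkarni and Vidyasagar [17] showed that bounded metric entropy suffices for totally bounded families and for families with an interior point. Hopkins, Kane, Lovett and Mahajan [15] related learners to randomized covers. They deduced that realizable sample complexity $m(\epsilon)$ gives agnostic sample complexity $O(m(\epsilon/2)/\epsilon^2)$. In [16] they placed learnability strictly between two forms of density estimation. Lechner and Ben-David [18] proved that no scale-insensitive dimension characterizes it, so a scale parameter is unavoidable. Blanchard, Shetty and Rakhlin [4] address a different question, namely which families make every VC class learnable online.

Our proofs draw on several known ideas. The realizable learner is a weighted version of the one-inclusion strategy [14]. The link between label entropy and cumulative error appears in [13]. The agnostic learner uses Cover's potential method [7] with a comparator-dependent penalty, as in [12].

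Maximizing a process over couplings with a prescribed law of the index is due to Fernique [11]. Liu [19], Zadik [27], and Liu and Zadik [20] relate this functional to rate–distortion and estimation-error integrals. Lemma A.3 is an elementary inequality of that kind, proved by chaining mutual information as in [1]. The proof of Theorem 4.7 uses the conditioning argument of [21, 22], which was applied to data corruption in [3]. Repetition and validation, as used in Lemma A.4, is standard [9, 15].

## 3 Credal Shattering

### 3.1 Learning under a Set of Distributions

Let $\mathcal X$ be a measurable space and $\mathcal Y=\{-1,+1\}$. Let $\mathcal H$ be a nonempty set of measurable maps $\mathcal X\to\mathcal Y$, and $\mathcal P$ a nonempty set of probability measures on $\mathcal X$. We need convexity of $\mathcal P$ only in Corollary 4.6. A *task* is a pair $(P,h)\in\mathcal P\times\mathcal H$, identified with the law of $(X,h(X))$ for $X\sim P$.

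A learner is a measurable map $A:(\mathcal X\times\mathcal Y)^n\times\mathcal X\to[-1,1]$. The output $a$ means predicting $+1$ with probability $(1+a)/2$, so its expected zero-one loss is $l(a,y)=(1-ay)/2$. Any internal randomness can be averaged out. For a joint distribution $Q$, put $L_Q(g)=\mathbb E_Q\,l(g(X),Y)$. The minimax risk and minimax excess risk are

$$
\mathcal R_n=\inf_A\sup_{Q\text{ a task}}\mathbb E_{S\sim Q^n}L_Q(A(S,\cdot)),
$$

$$
\mathcal E_n=\inf_A\sup_{Q:\,Q_X\in\mathcal P}\Big[\mathbb E_{S\sim Q^n}L_Q(A(S,\cdot))-\inf_{h\in\mathcal H}L_Q(h)\Big].
$$

Both are nonincreasing in $n$, and $0\le\mathcal R_n\le\mathcal E_n\le1/2$. We call $(\mathcal P,\mathcal H)$ *learnable* if $\mathcal R_n\to0$, and *agnostically learnable* if $\mathcal E_n\to0$. By repetition and validation, these agree with the usual $(\epsilon,\delta)$ definitions.

### 3.2 Three Complexity Measures

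Fix $N\ge n\ge1$. A task generates instances $X=(X_1,\dots,X_N)\sim P^N$ and labels $Y=(h(X_1),\dots,h(X_n))$. For bounded measurable $u$, define the upper expectation

$$
\overline{\mathbb E}[u]=\sup_{(P,h)}\mathbb E_{P,h}\,u(X,Y).
$$

A law $M$ of $(X,Y)$ is *admissible* if $\mathbb E_Mu\le\overline{\mathbb E}[u]$ for all such $u$. The basic example is obtained by drawing a task from a finite prior and then sampling from it. The admissible laws form the credal set generated by these mixtures. Following Walley [26], we allow finitely additive laws. Proposition 3.3 shows that they are not needed for dominated families.

A *pattern* $\kappa$ consists of a distribution $q_\kappa$ on $\mathcal Y^n$ and a real reward $r_\kappa$. Every family of patterns below is finite and contains each point mass, with reward $0$.

**Definition 3.1.** A *witness* for a family $\mathcal K$ of patterns is a law of $(X,\kappa)\in\mathcal X^N\times\mathcal K$, possibly finitely additive, such that drawing $Y\sim q_\kappa$ given $(X,\kappa)$ makes the law of $(X,Y)$ admissible. The *value* of $\mathcal K$ is the supremum of $\mathbb E\,r_\kappa$ over all witnesses.

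Call a set $V$ of label vectors a *$d$-block* if $|V|=2^d$ and $V$ shatters some $d$ coordinates.

**Definition 3.2.**

(i) The *shattering probability* $s_{d,k}$ is the value obtained with $d+k$ instances, $d$ labels, and one pattern besides the point masses: the uniform distribution on $\mathcal Y^d$, with reward $1$. For $\alpha\in(0,1)$, the *credal shattering dimension* is

$$
\operatorname{cdim}_\alpha=\sup\{d\ge1:\ s_{d,k}>\alpha^d\text{ for all }k\ge0\},\qquad\sup\emptyset=0 .
$$

(ii) The *credal VC dimension* $\operatorname{vc}_n$ is the value obtained with $n$ labeled instances, when the patterns are the uniform distributions on $d$-blocks, $0\le d\le n$, with reward $d$. Its localized version $\operatorname{vc}_{n,k}$ uses $n+k$ labeled instances and only those blocks whose members agree on the last $k$ coordinates. Thus $\operatorname{vc}_{n,0}=\operatorname{vc}_n$.

(iii) Let $\sigma$ be uniform on $\mathcal Y^n$. The *credal Rademacher complexity* $\operatorname{Rad}_n$ is the value obtained with $n$ labeled instances and one pattern for each map $\varphi:\mathcal Y^n\to\mathcal Y^n$. This pattern is the law of $\varphi(\sigma)$, with reward $\frac1n\mathbb E\langle\sigma,\varphi(\sigma)\rangle$.

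In words, $s_{d,k}$ is the largest probability with which a random task can make $d$ labels behave as fair coin flips, to an observer who sees their instances and $k$ further unlabeled ones. None of the three definitions refers to a learner.

**Proposition 3.3.** *Suppose that $\mathcal P$ is dominated by a $\sigma$-finite measure. Then the values above do not change if we allow only countably additive witnesses whose law of $(X,Y)$ is a mixture of finitely many tasks.*

### 3.3 Examples

**Classical quantities.** Suppose that the sets $\{x:y\in\mathcal H|_x\}$ are measurable, as they are for countable $\mathcal H$. Every admissible law gives probability one to the event $Y\in\mathcal H|_X$. Hence

$$
\operatorname{vc}_n\le\sup_P\mathbb E\,\mathrm{VC}(\mathcal H|_X),\qquad
\operatorname{Rad}_n\le\sup_P\mathbb E\sup_{h}\frac1n\sum_i\sigma_ih(X_i),\tag{1}
$$

and $s_{d,k}=0$ for $d>\mathrm{VC}(\mathcal H)$.

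Now let $\mathcal P$ contain all distributions. Take $P$ uniform on $d$ shattered points, and $h$ uniform among $2^d$ hypotheses shattering them. The labels are fair coin flips whenever the first $d$ instances are distinct, so $s_{d,k}\ge d!/d^d>e^{-d}$. Therefore $\operatorname{cdim}_\alpha=\mathrm{VC}(\mathcal H)$ for every $\alpha\le1/e$.

**A credal set with bounded entropy.** We adapt the constructions of [8, 16]. Let $\mathcal X$ be the disjoint union of the cubes $\mathcal X_j=\mathcal Y^{N_j}$, $j\ge2$. Let $h_{j,i}(x)=x_i$ on $\mathcal X_j$ and $-1$ elsewhere. Let $P_{j,i}$ be the product measure on $\mathcal X_j$ whose $i$-th coordinate is fair and whose other coordinates equal $+1$ with probability $1/j$. Let $\mathcal P$ consist of all mixtures $\sum w_{j,i}P_{j,i}$.

Under such a mixture, $P(h_{j,i}=+1)\le w_{j,i}+1/j$. So all but $1/\epsilon+\sum_{j\le1/\epsilon}N_j$ hypotheses are within $2\epsilon$ of the constant $-1$, and the metric entropy is uniformly bounded.

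To compute the shattering probability, fix $j$, draw $i$ uniformly, and view $n$ instances as an $n\times N_j$ matrix. As reference measure, let all entries independently equal $+1$ with probability $1/j$, and let $p$ be the law of one column. The mixture has density $2^{-n}\hat p_x(y)/p(y)$, where $\hat p_x$ is the empirical law of the columns. Thus

$$
s_{n,0}\ \ge\ \mathbb E\min_y\frac{\hat p_X(y)}{p(y)},
$$

with the expectation taken under the reference measure. The right side tends to $1$ as $N_j\to\infty$. Choose $N_j$ so that it exceeds $1-1/j$ for all $n\le j$. Then $s_{d,k}\ge s_{d+k,0}=1$ for all $d,k$, and the dimension is infinite at every scale.

**The same set with signatures.** Add points $z_{j,i}$, labeled $-1$ by every hypothesis, and replace $P_{j,i}$ by $\frac12(P_{j,i}+\delta_{z_{j,i}})$. Every target $h_{j,i}$ now falls into one of three cases. It is within $2\epsilon$ of the constant $-1$, or it has $j\le1/\epsilon$, or a single example equals $z_{j,i}$ with probability at least $\epsilon/2$. Guessing among the resulting finitely many candidates succeeds with probability bounded below, so this problem is learnable by Lemma A.4. Its classical Rademacher complexity does not vanish, since half of the data still come from the previous example.

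## 4 Minimax Bounds under Credal Uncertainty

**Theorem 4.1.** *For every $\mathcal P$ and $\mathcal H$, the following are equivalent.*

- (a) *$(\mathcal P,\mathcal H)$ is learnable.*
- (b) *$\operatorname{cdim}_\alpha<\infty$ for every $\alpha\in(0,1)$.*
- (c) *$\operatorname{vc}_n/n\to0$.*
- (d) *$\operatorname{Rad}_n\to0$.*
- (e) *$(\mathcal P,\mathcal H)$ is agnostically learnable.*

The theorem follows from the finite-sample bounds below. We write $b(r)=-r\log_2r-(1-r)\log_2(1-r)$.

### 4.1 Realizability

**Theorem 4.2.** *For all $n\ge1$ and $k\ge0$,*

$$
\mathcal R_{n+k-1}\le\frac{\operatorname{vc}_{n,k}}n\le2\mathcal R_k,
\qquad\text{and}\qquad
\operatorname{vc}_n\le\sum_{t=0}^{n-1}b(\mathcal R_t).
$$

For $k=0$, together with (1), this recovers the bound $\mathrm{VC}(\mathcal H)/n$ of [14] with the same constant. For $k=n$ it determines the sample complexity. Indeed, let $m(\epsilon)$ be the least $n\ge1$ with $\mathcal R_n\le\epsilon$, and $D(\epsilon)$ the least $n\ge1$ with $\operatorname{vc}_{n,n}\le\epsilon n$. Then

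$$
D(2\epsilon)\le m(\epsilon)\le2D(\epsilon).
$$

The next result shows that a condition on only $d$ labels controls the risk at all larger sample sizes.

**Theorem 4.3.** *For all $n,d\ge1$ and $k\ge0$,*

$$
\mathcal R_{n+k-1}\le\frac{d-1}n+s_{d,k}^{1/d}.
$$

*Conversely, if $\mathcal R_m<\alpha^4/1024$, then $\operatorname{cdim}_\alpha\le C\,(m+\log_2(2/\alpha))$, where $C$ is a universal constant.*

The proofs of these two theorems never use that the set of tasks is a product. They therefore apply to any set of realizable joint distributions, including the joint credal sets of [6] when all their members are realizable.

### 4.2 No Realizability

**Theorem 4.4.** *For all $n\ge1$,*

$$
2\,\mathcal E_{n-1}\le\operatorname{Rad}_n\le18\,\mathcal E_{n-1}\log_2\frac2{\mathcal E_{n-1}},
$$

*where the right side is read as $0$ if $\mathcal E_{n-1}=0$.*

By (1), the first inequality is at least as strong as the worst-case Rademacher bound on the expected excess risk. The second shows that no learner improves on it by more than a logarithm, whatever the credal set.

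**Corollary 4.5.** *For all $n\ge1$,*

$$
\mathcal E_{n-1}\le\frac4{\sqrt n}\sum_{t=1}^n\frac{b(\mathcal R_{t-1})}{\sqrt t}.
$$

*In particular, if $d\ge1$ and $\mathcal R_{t-1}\le d/t$ for all $t$, then $\mathcal E_{n-1}\le C\sqrt{d/n}$ for a universal constant $C$.*

Realizable sample complexity $d/\epsilon$ thus yields agnostic sample complexity $O(d/\epsilon^2)$, even when the VC dimension is infinite. The general reduction of [15] gives $O(d/\epsilon^3)$. The new order is optimal, as VC classes show.

For a convex set, every observation may come from a different distribution.

**Corollary 4.6.** *Let $\mathcal P$ be convex. Suppose that $N$ examples are drawn independently from unknown distributions $Q_1,\dots,Q_N$ with marginals in $\mathcal P$. For every $n\ge1$, the minimax excess risk with respect to $\frac1N\sum_iQ_i$ is at most $\frac12\operatorname{Rad}_n+n^2/(2N)$.*

### 4.3 Distribution Shift and Random Sets

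An elicited credal set may miss the true distribution. We consider two standard enlargements:

$$
\mathcal P_B=\{P':P'\le BP\text{ for some }P\in\mathcal P\},
$$

$$
\mathcal P^K=\{P':\mathrm{KL}(P'\|P)\le K\text{ for some }P\in\mathcal P\}.
$$

Learnability can be lost in this way. In the last example of Section 3.3, $\mathcal P_2$ contains the distributions with the signatures removed. The robust problems turn out to be those for which the extra instances in Definition 3.2(i) are not needed.

**Theorem 4.7.** *The following are equivalent.*

- (a) *$(\mathcal P_B,\mathcal H)$ is learnable for every $B\ge1$.*
- (b) *$(\mathcal P^K,\mathcal H)$ is learnable for every $K>0$.*
- (c) *The shattering probabilities of $(\mathcal P,\mathcal H)$ satisfy $s_{d,0}^{1/d}\to0$.*

*Moreover, for all $n,d\ge1$, the minimax risk of $(\mathcal P_B,\mathcal H)$ with $n-1$ examples is at most $(d-1)/n+B\,s_{d,0}^{1/d}$.*

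Let $\Gamma$ assign a subset of $\mathcal X$ to each point of a probability space $\Omega$. A *selection* is a measurable map $\xi:\Omega\times[0,1]\to\mathcal X$ with $\xi(\omega,t)\in\Gamma(\omega)$, where $t$ is an independent uniform variable. The *random-set model* of $\Gamma$ is the set of laws of its selections, assumed nonempty. On a finite space, these models are exactly the cores of belief functions. Their study was proposed as future work in [6].

**Corollary 4.8.** *If $\mathcal P$ is a random-set model, then $(\mathcal P,\mathcal H)$ is learnable if and only if $s_{d,0}^{1/d}\to0$. In that case it stays learnable under all the enlargements above.*

## 5 Conclusions

Learnability under a set of distributions is governed by shattering, provided that the shattering labelings are required to arise from a random task. The same requirement makes the VC dimension and the Rademacher complexity two-sided measures of the minimax risk. This answers the characterization problem of Benedek and Itai in the formulation of [15, 16].

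**Limitations.** (i) As in that formulation, learners may predict outside $\mathcal H$. We do not characterize proper learning. (ii) The complexity measures involve an optimization over priors, and we make no claim of computational efficiency. (iii) Finite witnesses are guaranteed only for dominated families. (iv) We have not determined whether the logarithm in Theorem 4.4 is necessary.

**Future work.** Natural next cases are multiclass and real-valued labels, and closed forms for $s_{d,k}$ in commonly used families of credal sets.

## A Proofs

We use Fan's minimax theorem [10] in the following form. Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space, and $\mathcal U$ a convex set. If $G:\mathcal C\times\mathcal U\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\max_{\mathcal C}\inf_{\mathcal U}G=\inf_{\mathcal U}\max_{\mathcal C}G$.

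Write $q_\kappa u(x)=\sum_yq_\kappa(y)u(x,y)$. A *certificate* for $\mathcal K$ is a bounded measurable $u$ with $q_\kappa u(x)\ge r_\kappa$ for all $x$ and $\kappa$. Certificates are nonnegative, since $\mathcal K$ contains the point masses. Mutual information and relative entropy are measured in nats.

**Lemma A.1.** *The value of $\mathcal K$ is the infimum of $\overline{\mathbb E}[u]$ over certificates. Certificates taking finitely many values suffice.*

*Proof.* For any witness and any certificate, $\mathbb E\,r_\kappa\le\mathbb E\,u(X,Y)\le\overline{\mathbb E}[u]$.

For the converse, let $\nu$ range over the weak\*-compact set of finitely additive probabilities on $\mathcal X^N\times\mathcal K$. Let $u$ range over all bounded measurable functions, and put

$$
G(\nu,u)=\overline{\mathbb E}[u]+\mathbb E_\nu[r_\kappa-q_\kappa u(X)].
$$

If $\nu$ is a witness, then $\inf_uG=\mathbb E_\nu r_\kappa$. Otherwise, scaling a function that violates admissibility gives $\inf_uG=-\infty$. So $\max_\nu\inf_uG$ is the value of $\mathcal K$.

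On the other hand, $\max_\nu G=\overline{\mathbb E}[u+c]$ with $c=\sup_{x,\kappa}(r_\kappa-q_\kappa u(x))$, and $u+c$ is a certificate. Fan's theorem gives the first claim. Rounding a certificate up to a fine grid gives the second. ∎

**Lemma A.2.** *Let $w:\mathcal Y^n\to\mathbb Z_{\ge0}$ be such that, for each $j\ge0$, the set $\{w\le j\}$ shatters no $j+1$ coordinates. Then the edges of the cube $\mathcal Y^n$ can be oriented so that every vertex $y$ has out-degree at most $w(y)$.*

*Proof.* We show by induction on $n$ that if $F\subseteq\mathcal Y^n$ and $w:F\to\mathbb Z_{\ge0}$ satisfies the hypothesis, then the number $e(F)$ of edges inside $F$ is at most $\sum_Fw$. The case $n=0$ is trivial.

Let $F'$ be the projection of $F$ onto the first $n-1$ coordinates, and let $F''\subseteq F'$ consist of the points with both extensions in $F$. On $F'$, let $w'$ be the minimum of $w$ over the extensions. On $F''$, let $w''$ be the maximum of $w$ over the extensions, minus one.

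The set $\{w'\le j\}$ is the projection of $\{w\le j\}$, so $w'$ satisfies the hypothesis. We have $w''\ge0$, because $\{w\le0\}$ does not shatter the last coordinate. If $\{w''\le j\}$ shattered $j+1$ coordinates, then $\{w\le j+1\}$ would shatter them together with the last one. So $w''$ also satisfies the hypothesis.

There are $|F''|$ edges in the last direction. Every other edge projects to an edge of $F'$, and an edge with two preimages lies in $F''$. Hence

$$
e(F)\le e(F')+e(F'')+|F''|\le\sum_{F'}w'+\sum_{F''}(w''+1)=\sum_Fw .
$$

The hypothesis passes to subsets, so this bound holds for every $F\subseteq\mathcal Y^n$. It is Hall's condition for matching each edge to one of its endpoints, when $y$ has capacity $w(y)$. Orient each edge away from its matched endpoint. ∎

**Lemma A.3.** *Let $\sigma$ be uniform on $\mathcal Y^n$ and $Y=\varphi(\sigma)$. Let $(W_1,\dots,W_J)$ be conditionally independent of $\sigma$ given $Y$. Put*

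$$
m_j=\mathbb E[Y\mid W_{\le j}],\qquad v_j=\mathbb E\|Y-m_j\|_2^2,\qquad\Delta_j=I(Y;W_j\mid W_{<j}).
$$

*If $\lambda_j=2^j\lambda$ for some $\lambda>0$, then*

$$
\mathbb E\langle\sigma,Y\rangle\le v_J+\sum_{j=1}^J\Big(\frac{2\Delta_j}{\lambda_j}+\frac{\lambda_jv_{j-1}}2\Big).
$$

*Proof.* Write $Y=m_0+\sum_jD_j+(Y-m_J)$ with $D_j=m_j-m_{j-1}$. The constant $m_0$ contributes nothing to $\mathbb E\langle\sigma,Y\rangle$. The last term contributes at most

$$
\mathbb E\|Y-m_J\|_1=\sum_i\mathbb E(1-Y_im_{J,i})=\sum_i\mathbb E(1-m_{J,i}^2)=v_J .
$$

For each fixed vector $a$, we have $\mathbb E\exp(\langle\sigma,a\rangle-\|a\|_2^2/2)\le1$. The Donsker–Varadhan inequality and data processing therefore give

$$
\lambda_j\mathbb E\langle\sigma,D_j\rangle-\frac{\lambda_j^2}2\,\mathbb E\|D_j\|_2^2\le I(\sigma;W_{\le j})\le\sum_{i\le j}\Delta_i .
$$

Also $\mathbb E\|D_j\|_2^2=v_{j-1}-v_j\le v_{j-1}$. Divide by $\lambda_j$, sum over $j$, and use $\sum_{j\ge i}1/\lambda_j\le2/\lambda_i$. ∎

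**Lemma A.4.** *Suppose that for each $\epsilon>0$ there are $p>0$ and a randomized procedure, using a fixed number of examples, that under every task returns a predictor of risk at most $\epsilon$ with probability at least $p$. Then the problem is learnable.*

*Proof.* Run the procedure $\lceil p^{-1}\ln(1/\epsilon)\rceil$ times independently. With probability at least $1-\epsilon$, some output has risk at most $\epsilon$. By Hoeffding's inequality, a fresh sample of fixed size estimates the risks of all outputs within $\epsilon$, with probability at least $1-\epsilon$. The empirically best output then has expected risk at most $5\epsilon$. ∎

**Proof of Proposition 3.3.** Let $\lambda$ dominate $\mathcal P$. The polyhedron $\{w\in\mathbb R^{\mathcal Y^n}:\langle q_\kappa,w\rangle\ge r_\kappa\ \forall\kappa\}$ is nonempty and lies in the nonnegative orthant. Let $D_0$ be the convex hull of its vertices. For $\mu\ge0$, linear programming duality gives

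$$
F(\mu):=\min_{w\in D_0}\langle\mu,w\rangle=\max\Big\{\sum_\kappa a_\kappa r_\kappa:\ a\ge0,\ \sum_\kappa a_\kappa q_\kappa=\mu\Big\}.
$$

The measurable maps $x\mapsto u(x,\cdot)\in D_0$ form a weak\*-compact convex subset of $L^\infty(\lambda^N;\mathbb R^{\mathcal Y^n})$, and each of them is a certificate. Let $M$ range over finite mixtures of tasks, with densities $f_M(x,y)$. By Lemma A.1 and Fan's theorem, the value of $\mathcal K$ is at most

$$
\min_u\sup_M\mathbb E_Mu=\sup_M\min_u\mathbb E_Mu=\sup_M\int F(f_M(x,\cdot))\,d\lambda^N(x).
$$

For each $x$, let $a(x)$ be the first optimal basic solution of the maximization problem at $\mu=f_M(x,\cdot)$, in a fixed ordering of the bases. This choice is measurable. Then $a_\kappa(x)\,\lambda^N(dx)$ is a countably additive witness. It induces $M$, and its expected reward is the integral above. ∎

**Proof of Theorem 4.2.** *First inequality.* Let $u$ be a finite-valued certificate for $\operatorname{vc}_{n,k}$. Fix $x\in\mathcal X^{n+k}$ and the last $k$ labels $z$, and put $w(y)=\lfloor u(x,(y,z))\rfloor$ for $y\in\mathcal Y^n$. If $\{w\le j\}$ shattered $j+1$ coordinates, it would contain a $(j+1)$-block on which $u<j+1$. This contradicts the certificate property, so Lemma A.2 applies. Only finitely many functions $w$ occur, so the orientation can be chosen measurably in $(x,z)$.

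Given $n+k-1$ examples and a test point, insert the test point at a uniformly random position among the first $n$. The known labels determine $z$ and an edge of $\mathcal Y^n$. Predict according to the head of that edge.

The completed sample is i.i.d. and independent of the position. A mistake occurs exactly when the edge points away from the true labeling. The risk is therefore the expected out-degree divided by $n$, which is at most $\overline{\mathbb E}[u]/n$. Lemma A.1 gives the claim.

*Second inequality.* Let $A$ be a learner with $k$ examples, and let $S$ denote the last $k$ labeled points. Put

$$
u(x,y)=2\sum_{i\le n}l(A(S,x_i),y_i).
$$

On an allowed $d$-block, $S$ is constant and each shattered coordinate is a fair sign. So $u$ averages at least $d$ on the block, and $u$ is a certificate. Its upper expectation is $2n$ times the worst-case risk of $A$.

*Third inequality.* Let $A_t$ be a learner with $t$ examples and worst-case risk at most $\rho_t\in(0,1/2]$, where $\rho_t$ is arbitrarily close to $\mathcal R_t$. Let $e_t(x,y)$ be its loss on point $t+1$ when trained on the first $t$ points. Define

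$$
c_t(x,y)=-\log_2\big[(1-\rho_t)(1-e_t)+\rho_te_t\big].
$$

The bracket sums to one over the two values of $y_{t+1}$. Hence $2^{-\sum_{t<n}c_t(x,\cdot)}$ is a probability distribution on $\mathcal Y^n$. By Jensen's inequality, $\sum_{t<n}c_t$ averages at least $d$ on any set of $2^d$ labelings, so it is a certificate for $\operatorname{vc}_n$.

Convexity of $-\log_2$ gives $c_t\le-(1-e_t)\log_2(1-\rho_t)-e_t\log_2\rho_t$. The right side is affine and nondecreasing in $e_t$, so

$$
\overline{\mathbb E}[c_t]\le b(\rho_t).\tag{2}
$$

Sum over $t$ and let $\rho_t\to\mathcal R_t$. ∎

**Proof of Theorem 4.3.** The first claim is trivial for $n<d$, so assume $n\ge d$. Let $u$ be a certificate for $s_{d,k}$. On $n+k$ labeled points, define

$$
U(x,y)=\binom nd^{-1}\sum_{I\subseteq\{1,\dots,n\},\,|I|=d}u\big((x_I,x_{n+1},\dots,x_{n+k}),\,y_I\big).
$$

Then $\overline{\mathbb E}[U]=\overline{\mathbb E}[u]$.

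Take any witness for $\operatorname{vc}_{n,k}$, and let $D$ be the dimension of its random block. Condition on $X$ and the block. Then $Y_I$ is uniform whenever $I$ lies within the $D$ shattered coordinates. Since $u\ge0$, admissibility and Jensen's inequality give

$$
\overline{\mathbb E}[u]\ge\mathbb E\,U\ge\mathbb E\,\frac{\binom Dd}{\binom nd}\ge\mathbb E\Big(\frac{(D-d+1)_+}n\Big)^d\ge\Big(\frac{(\mathbb ED-d+1)_+}n\Big)^d .
$$

By Lemma A.1, $\operatorname{vc}_{n,k}\le d-1+n\,s_{d,k}^{1/d}$. Theorem 4.2 now gives the first claim.

For the converse, put $\epsilon=(\alpha/4)^4$, and take a learner with $m$ examples and risk at most $\epsilon/4$. Replacing its output by its sign at most doubles the risk. The resulting classifier has risk at most $\epsilon$ with probability at least $1/2$.

Let $k=d^2m$, and split the $k$ unlabeled instances into $d^2$ batches of size $m$. Run this learner on every labeling of every batch, as in [15]. This produces a list $\mathcal G$ of at most $d^22^m$ classifiers. Let $u(x,y)=2$ if $y$ differs from $(g(x_1),\dots,g(x_d))$ in at least $d/4$ places for every $g\in\mathcal G$, and $u(x,y)=0$ otherwise. By Hoeffding's inequality and a union bound, $u$ is a certificate whenever $d^22^me^{-d/8}\le1/2$.

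Under any task, $\mathcal G$ contains a classifier of risk at most $\epsilon$, except with probability $2^{-d^2}$. The list is independent of the first $d$ points, so such a classifier errs on at least $d/4$ of them with probability at most $2^d\epsilon^{d/4}=(\alpha/2)^d$. If also $d\ge\max\{2,\log_2(2/\alpha)\}$, then

$$
s_{d,k}\le2\big(2^{-d^2}+(\alpha/2)^d\big)\le\alpha^d .
$$

Both conditions on $d$ hold for all $d\ge C(m+\log_2(2/\alpha))$. ∎

**Proof of Theorem 4.4.** *First inequality.* Let $u$ be a certificate for $\operatorname{Rad}_n$. Fix $x$, and for $z\in\mathcal Y^n$ put

$$
\Phi(z)=\max_{y\in\mathcal Y^n}\{\langle z,y\rangle-n\,u(x,y)\}.
$$

Applying the certificate property to a maximizing map $\varphi$ gives $\mathbb E\,\Phi(\sigma)\le0$. Define

$$
\Phi_t(z_{\le t})=\mathbb E\,\Phi(z_{\le t},\sigma_{>t}),\qquad a_t=\tfrac12\big[\Phi_t(z_{<t},+1)-\Phi_t(z_{<t},-1)\big].
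$$

Flipping one coordinate changes $\Phi$ by at most $2$, so $|a_t|\le1$. Moreover $a_tz_t=\Phi_t-\Phi_{t-1}$, and therefore $\sum_ta_tz_t=\Phi(z)-\Phi_0\ge\Phi(z)$. For every $y$, it follows that

$$
\frac1n\sum_tl(a_t,z_t)\le\frac1n\sum_tl(y_t,z_t)+\frac12u(x,y).
$$

The prediction $a_t$ depends only on $x$ and $z_{<t}$. The learner inserts the test point at a uniformly random position $t$ among its $n-1$ examples and predicts $a_t$. Take $y=(h(x_1),\dots,h(x_n))$ and integrate over $(x,z)\sim Q^n$. The risk is at most $L_Q(h)+\frac12\overline{\mathbb E}[u]$ for every $h\in\mathcal H$. Lemma A.1 gives the claim.

*Second inequality.* Fix $\epsilon\in(\mathcal E_{n-1},1]$ and a learner $A$ with $n-1$ examples and worst-case excess risk at most $\epsilon$. Put $J=1+\lfloor\log_2(1/\epsilon)\rfloor$ and $\lambda_j=2^{j-J}$. Let $G_1,\dots,G_J$ be independent standard Gaussian vectors in $\mathbb R^n$.

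Given $(x,y)$, let $S^j$ be the sample with instances $x$ and labels $\operatorname{sign}(\lambda_jy+G_j)$. Let $S^j_{-i}$ omit its $i$-th point. Define

$$
f_j(x,y)=4\,\mathbb E_{G_j}\sum_{i=1}^nl\big(A(S^j_{-i},x_i),y_i\big).
$$

Under a task $(P,h)$, the sample $S^j$ is i.i.d. from a distribution $Q$ with marginal $P$. Its labels are those of $h$, each flipped with probability $(1-\beta_j)/2$, where

$$
\beta_j=\mathbb P(|\mathcal N(0,1)|\le\lambda_j)\ge2\lambda_j/3 .
$$

Here we used concavity and $\lambda_j\le1$. For any predictor $g$,

$$
L_Q(g)-L_Q(h)=\beta_j\,\mathbb E_P\,l(g(X),h(X)).
$$

The guarantee for $A$ therefore gives $\overline{\mathbb E}[f_j]\le4n\epsilon/\beta_j\le6n\epsilon/\lambda_j$.

Now fix $x$ and $\varphi$, and apply Lemma A.3 with $W_j=\lambda_jY+G_j$. Comparing the conditional law of $W_j$ with $\mathcal N(\lambda_jm_{j-1},I)$ gives $\Delta_j\le\lambda_j^2v_{j-1}/2$. The conditional mean minimizes squared error, and $(y-a)^2\le4\,l(a,y)$ for $|a|\le1$. Hence $v_j\le q_\varphi f_j(x)$ for $j\ge1$, while $v_0\le n$. The lemma thus shows that

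$$
u=\frac{f_J}n+\frac32\lambda_1+\frac3{2n}\sum_{j=2}^J\lambda_jf_{j-1}
$$

is a certificate. Since $\lambda_1\le2\epsilon$,

$$
\operatorname{Rad}_n\le\overline{\mathbb E}[u]\le6\epsilon+3\epsilon+18(J-1)\epsilon\le18\,\epsilon\log_2(2/\epsilon).
$$

Let $\epsilon\downarrow\mathcal E_{n-1}$. ∎

**Proof of Corollary 4.5.** Let $J\ge1$ be least with $4^J\ge n$. Put $t_0=0$ and $t_j=\min\{4^j,n\}$ for $j\ge1$. Fix $x$ and $\varphi$, and apply Lemma A.3 with $W_j=(Y_1,\dots,Y_{t_j})$ and $\lambda_j=2^j/\sqrt n$. Then $v_J=0$.

Take $A_t$, $\rho_t$ and $c_t$ from the proof of Theorem 4.2. Let $g_t(x,y)$ be four times the total loss of $A_t$ on points $t+1,\dots,n$, when trained on the first $t$ points. As in the previous proof, $v_{j-1}\le q_\varphi g_{t_{j-1}}(x)$. Since conditional entropy is at most expected code length, $\Delta_j\le\sum_{t_{j-1}\le t<t_j}q_\varphi c_t(x)$. Hence

$$
u=\frac1n\sum_{j=1}^J\Big(\frac2{\lambda_j}\sum_{t_{j-1}\le t<t_j}c_t+\frac{\lambda_j}2\,g_{t_{j-1}}\Big)
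$$

is a certificate. We have $\overline{\mathbb E}[g_t]\le4n\rho_t\le2n\,b(\rho_t)$. Using (2), letting $\rho_t\to\mathcal R_t$, and using that $b(\mathcal R_t)$ is nonincreasing, we obtain

$$
\operatorname{Rad}_n\le\frac3{\sqrt n}\sum_{j=1}^J2^j\,b(\mathcal R_{t_{j-1}}).
$$

For $j\ge2$, the terms $b(\mathcal R_{t-1})/\sqrt t$ with $4^{j-2}<t\le4^{j-1}$ sum to at least $\frac38\,2^j\,b(\mathcal R_{t_{j-1}})$. For $j=1$, the term $t=1$ is at least this large. Thus

$$
\operatorname{Rad}_n\le\frac8{\sqrt n}\sum_{t=1}^n\frac{b(\mathcal R_{t-1})}{\sqrt t},
$$

and Theorem 4.4 gives the first claim.

If $\mathcal R_{t-1}\le d/t$, the sum is at most

$$
\sum_{t\le2d}t^{-1/2}+\sum_{t>2d}d\,t^{-3/2}\log_2(et/d)=O(\sqrt d).\qquad∎
$$

**Proof of Theorem 4.1.** The second part of Theorem 4.3 gives (a)⇒(b). Under (b), put $d=\operatorname{cdim}_\alpha+1$. Some $k$ has $s_{d,k}\le\alpha^d$, so the first part gives $\lim_n\mathcal R_n\le\alpha$. As $\alpha$ is arbitrary, (a) follows.

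Theorem 4.2 with $k=0$ gives (a)⇔(c). Theorem 4.4 gives (d)⇔(e). Corollary 4.5 gives (a)⇒(e), and $\mathcal R_n\le\mathcal E_n$ gives (e)⇒(a). ∎

**Proof of Corollary 4.6.** By convexity, $\bar Q=\frac1N\sum_iQ_i$ has its marginal in $\mathcal P$. Draw $n-1$ indices uniformly with replacement. The corresponding examples can be coupled with an i.i.d. sample from $\bar Q$ so that the two coincide unless an index repeats. A repeat has probability at most $n^2/(2N)$. Since risks lie in $[0,1]$, Theorem 4.4 gives the claim. ∎

**Proof of Theorem 4.7.** *(c)⇒(a).* Certificates are nonnegative, and $P'\le BP$ implies $(P')^d\le B^dP^d$. By Lemma A.1, passing from $\mathcal P$ to $\mathcal P_B$ multiplies $s_{d,0}$ by at most $B^d$. Theorem 4.3 then gives the stated risk bound, and hence (a).

*(a)⇒(b).* Fix $K$ and $\epsilon\le1/2$, and choose $B$ with $(K+1)/\ln B\le\epsilon$. Let $\mathrm{KL}(P'\|P)\le K$ with $P\in\mathcal P$, and put $f=dP'/dP$. Since $\mathbb E_{P'}(\ln f)_+\le K+1/e$, we have $P'(f>B)\le\epsilon$. Therefore $P''=P'(\,\cdot\mid f\le B)$ belongs to $\mathcal P_{2B}$.

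Take a learner for $\mathcal P_{2B}$ with $m$ examples and risk at most $\epsilon$, and run it on data from $P'$. With probability at least $2^{-m}$, all instances lie in $\{f\le B\}$. Given this event they are i.i.d. from $P''$, so with conditional probability at least $1/2$ the output has $P''$-risk at most $2\epsilon$. Its $P'$-risk is then at most $3\epsilon$. Lemma A.4 applies.

*(b)⇒(c).* Fix $K\ge1$. Let $A$ be a learner for $\mathcal P^{32K}$ with $m\ge1$ examples and risk at most $1/16$. Let $d\ge130Km^2$.

For $d$ labeled points, let $T(x,y)$ be the average, over all ordered $(m+1)$-tuples of distinct indices, of the loss of $A$ on the last point when trained on the others. For fixed $x$ and uniform $y$, the variable $T\in[0,1]$ has mean $1/2$. So $T\ge1/4$ with probability at least $1/3$, and $3\cdot\mathbf 1[T\ge1/4]$ is a certificate for $s_{d,0}$.

We claim that every task gives the event $\{T\ge1/4\}$ probability at most $e^{-Kd}$. This yields $s_{d,0}\le3e^{-Kd}$, and (c) follows because $K$ is arbitrary.

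Suppose that a task $(P,h)$ violates the claim. Let $\Xi$ be $P^d$ conditioned on that event. Then $\Xi$ is exchangeable and $\mathrm{KL}(\Xi\|P^d)\le Kd$. Under $\Xi$, let $P_t$ be the conditional law of $X_{t+1}$ given $X_{\le t}$, defined through densities with respect to $P$. Put $a_t=\mathbb E\,\mathrm{KL}(P_t\|P)$. The chain rule gives $\sum_{t<d}a_t\le Kd$.

By exchangeability, $\mathbb E\ln\frac{dP_t}{dP}(X_i)=a_t$ for every $i>t$. Therefore, whenever $t+r<d$,

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{t+1},\dots,X_{t+r+1}\mid X_{\le t})\,\big\|\,P_t^{r+1}\big)=\sum_{j=0}^r(a_{t+j}-a_t).\tag{3}
$$

Taking $r=1$ shows that $a_t$ is nondecreasing. Hence $0\le a_t\le2K$ for $t\le d/2$.

Let $L=\lfloor d/(2m)\rfloor$, so that $L>64Km$. By telescoping, some $t\in\{0,m,\dots,(L-1)m\}$ has $a_{t+m}-a_t\le2K/L$. For this $t$ and $r=m$, the quantity (3) is at most $2Km/L$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the two laws in (3) is at most $\sqrt{Km/L}<1/8$.

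By Markov's inequality, $\mathrm{KL}(P_t\|P)\le32K$ except with probability $1/16$. So on an i.i.d. sample from $P_t$ labeled by $h$, the expected loss of $A$ is at most $1/16+1/16$. Its expected loss on $(X_{t+1},\dots,X_{t+m+1})$ under $\Xi$ is consequently less than $1/4$. By exchangeability this loss equals $\mathbb E_\Xi T\ge1/4$, a contradiction. ∎

**Proof of Corollary 4.8.** By Theorem 4.7, it suffices to show that learnability of $(\mathcal P,\mathcal H)$ implies that of $(\mathcal P_B,\mathcal H)$.

Fix one selection $\xi_0$, with law $P_0$. Let $P'\le BP$, where $P$ is the law of a selection $\xi$, and put $g=B^{-1}dP'/dP\in[0,1]$. Split the auxiliary uniform variable into two independent ones. Use the second to define a selection that equals $\xi$ with probability $g(\xi)$ and $\xi_0$ otherwise. Its law $\tilde P\in\mathcal P$ satisfies

$$
P'/B\le\tilde P\le P'+P_0 .
$$

Given data from $(P',h)$, build each simulated example as follows. With probability $1/2$ use a fresh true example. Otherwise draw a point from $P_0$ and give it a fair random label. The law of a simulated example dominates one quarter of the task $(\tilde P,h)$.

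Feed $m$ simulated examples to a learner for $\mathcal P$ with $m$ examples and risk at most $\epsilon$. With probability at least $4^{-m}/2$, its output has $\tilde P$-risk at most $2\epsilon$, and hence $P'$-risk at most $2B\epsilon$. The procedure does not depend on $P'$ or $h$, so Lemma A.4 completes the proof. ∎
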